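# Nothing, Half or Everything: Sharp Limits of Partial Measurements for Gaussian Instrumental Variable and Adjustment Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheap samples of only some variables can improve an instrumental variable estimate. We determine how large this improvement can become in an arbitrary linear Gaussian DAG with hidden variables. The effect is identified by one conditional instrument or by covariate adjustment. The estimator may rely on this identification but on no other restriction of the graph, and the variables measured on a unit are chosen before its values are seen. For one set of cheap variables, the supremum over all parameters of the share of asymptotic variance that partial samples can remove is exactly $0$, $1/2$ or $1$. A flow computation decides the case in linear time. The same three values, with an explicit path criterion, govern every collection of cheap sets that all contain the conditioning covariates. For estimators that use all missing edges of a fully observed DAG, we characterize when partial samples help with a total effect and show that infinitely many other values occur.

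**Keywords:** Causal Effect Estimation · Partial Measurements · Efficiency Bound · Trek Separation

## 1 Introduction

A study with a limited budget need not measure every variable on every unit. Mareis [1] develops this idea for the instrumental variable (IV) model $X_1\to X_2\to X_3$, where samples of $X_{12}$ are cheaper than complete ones. His pooled ratio estimator profits from them only if the effect and the confounding have opposite signs, and he proposes carrying the approach over to larger directed acyclic graphs (DAGs). We ask how far this program can go: given a graph and a set of cheap variables, how much can the best estimator gain at the most favorable parameters? For effects identified by one instrument or by adjustment, and estimators that assume nothing else about the graph, only three answers exist.

Allocation between a cheap and an expensive sample goes back to double sampling [2]. It has been studied for instruments [3], planned missingness [4], and means under arbitrary collections of subsets [5, 6]. Mareis and Drton [7] treat front-door and back-door models and let the sampling depend on recorded values. These works evaluate or optimize a design at a given distribution. Graphical criteria exist for choosing one set of variables to be measured on all units [8–11], and Schölkopf et al. [12] relate the usefulness of unlabeled data to the causal direction. To our knowledge, the largest gain that a graph permits has not been determined before. Our proofs build on the path description of covariance ranks by Sullivant, Talaska and Draisma [13], with different graphs on the two sides of a trek as in [14].

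Section 2 defines the removable share of the variance. Section 3 finds its supremum for one type of partial sample and translates it into budgets, and Section 4 treats several types. Section 5 considers estimators that use the whole graph, and Section 6 returns to the model of [1]. All proofs are in Appendix A.

## 2 Setup

**Model 1.** Let $G$ be a DAG on $V$ and
$$X=\Lambda^\top X+\varepsilon,\qquad \varepsilon\sim N(0,\operatorname{diag}(\omega)),$$
where $\omega_j>0$ and $\lambda_{ij}=0$ unless $i\to j$. Only the variables in $O\subseteq V$ can be measured.

Fix a treatment $t\in O$, an outcome $y\in O\setminus\{t\}$ and a set $F$ of edges leaving $t$. The effect $\beta$ is the sum of the coefficient products over the directed paths from $t$ to $y$ that start in $F$. This covers total and direct effects. Let $\tilde G$ be $G$ without $F$, and let $\tilde X$ solve the equations of $\tilde G$ with the same errors and remaining coefficients. Then $\tilde X_y=X_y-\beta X_t$.

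Throughout, an instrument $z\in O\setminus\{y\}$ and covariates $W\subseteq O\setminus\{z,t,y\}$ satisfy the usual conditions (cf. [9, 15]):

1. No directed path of $G$ that ends in $W\cup\{z\}$ uses an edge of $F$.
2. $W$ d-separates $z$ and $y$ in $\tilde G$.
3. The conditional covariance $\sigma_{zt\cdot W}$ is not identically zero.

The choice $z=t$ is allowed and gives covariate adjustment. On the dense open set $\Theta$ of parameters $\theta=(\Lambda,\omega)$ with $\sigma_{zt\cdot W}\ne0$, we have
$$\beta=\sigma_{zy\cdot W}/\sigma_{zt\cdot W}.\tag{1}$$

The graph describes which distributions may occur, but outside Section 5 the analyst relies only on (1). Efficiency bounds therefore refer to the functional (1) in the model of all nonsingular centered Gaussian laws on $O$. They are attained by efficient likelihood estimators, and no estimator beats them in the local asymptotic minimax sense [16, Ch. 8].

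A complete sample records $X_O$. A partial sample records $X_S$ for a *pattern* $S\subseteq O$ from a *menu* $\mathcal S$, chosen without looking at the unit's values. Let $\mathcal Q_S$ be the space of centered quadratic forms in $X_S$, and let $\mathcal Q_{\mathcal S}=\sum_{S\in\mathcal S}\mathcal Q_S$. Let $\xi$ and $\zeta$ be the standardized residuals of $X_z$ and $\tilde X_y$ after regression on $X_W$. They are independent standard normal variables. Define the *removable share* and its *ceiling* by
$$\eta(\theta)=\sup_{f\in\mathcal Q_{\mathcal S},\ \operatorname{Var}f>0}\operatorname{Corr}(\xi\zeta,f)^2,\qquad \eta^*=\sup_{\theta\in\Theta}\eta(\theta).\tag{2}$$
The following standard calculation explains the name.

**Lemma 1.** *Let $v_0=\sigma_{zz\cdot W}\operatorname{Var}(\tilde X_y\mid X_W)/\sigma_{zt\cdot W}^2$. With $n$ complete samples and $m_S$ samples of each pattern, the efficiency bound for (1) is at least $v_0(1-\eta)/n$. It tends to this value as all $m_S/n\to\infty$. For a single pattern with $m$ samples, it equals*
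$$v_0\Big(\frac{1-\eta}{n}+\frac{\eta}{n+m}\Big).\tag{3}$$

## 3 One Type of Partial Sample

Call a set $Q\subseteq V$ *linked* to $T$ if there are $|Q|$ vertex-disjoint directed paths that start in $Q$ and end in $T$. Paths of length zero are allowed. For a pattern $S$ and $D\subseteq\{z,y\}$, put
$$k(D)=\max\{|Q|: Q\text{ is linked to }W\cup D\text{ in }\tilde G\text{ and to }W\cup S\text{ in }G\}-|W|.$$
Thus $k(z),k(y)\in\{0,1\}$ and $k(z,y)\in\{0,1,2\}$.

**Theorem 1.** *Let $X$ follow Model 1 under Conditions 1–3, and let $\mathcal S=\{S\}$ for any nonempty $S\subseteq O$. Then*
$$\eta^*=\tfrac12\,k(z)\,k(y)\,k(z,y)\in\{0,\tfrac12,1\}.$$
*This value can be computed in time linear in the size of $G$. If it is positive, then $\eta(\theta)>0$ for almost all $\theta$.*

Partial samples help when they carry information on both the instrument $\xi$ and the outcome error $\zeta$. If both signals reach $S$ through a single bottleneck, at least half of the variance remains, at every parameter and however large $S$ is. If they arrive along separate routes, no positive share is guaranteed to remain. The parameters that approach the ceiling may be nearly degenerate. At a given parameter, (3) gives the exact gain.

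**Corollary 1.** *In the setting of Theorem 1, let a partial sample cost $r\in(0,1)$ times as much as a complete one. Divide the efficiency bound under the best continuous allocation of a budget by the bound under complete sampling. The infimum of this ratio over $\Theta$ is*
$$\begin{cases} r & \text{if }\eta^*=1,\\[2pt] \tfrac12+\sqrt{r(1-r)} & \text{if }\eta^*=\tfrac12\text{ and }r<\tfrac12,\\[2pt] 1&\text{otherwise.}\end{cases}$$

A pattern behind a bottleneck is therefore never worth buying at half the price of a complete sample or more. This can be decided before any pilot data are collected.

**Example 1.** Take $z\to t\to y$ with a hidden confounder $t\leftarrow h\to y$, and let $F=\{t\to y\}$ and $W=\emptyset$. Attach any number of biomarkers to $t$ as children without further edges, and let $S$ consist of $t$ and the biomarkers. All paths from $z$ or $h$ to $S$ pass through $t$, so $\eta^*=1/2$. Adding to $S$ one new child of $h$, or one new child of $z$, raises the ceiling to $1$.

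## 4 Several Types of Partial Samples

Patterns can complement each other, so the ceiling of a menu is not determined by the ceilings of its members. We assume that the covariates $W$ are recorded on every unit, which is no restriction if $W=\emptyset$. Let $M$ be the union of all patterns.

A *frame* $(B,o,o')$ consists of $|W|+2$ vertices such that $\tilde G$ has vertex-disjoint directed paths from $B$ to $W$, from $o$ to $z$, and from $o'$ to $y$. We call a frame

- *visible* if there is one pattern $S\in\mathcal S$ to which both $B\cup\{o\}$ and $B\cup\{o'\}$ are linked in $G$;
- *resolved* if $B\cup\{o,o'\}$ is linked to $M$ in $G$.

**Theorem 2.** *Let $X$ follow Model 1 under Conditions 1–3, and let every pattern of $\mathcal S$ contain $W$. Then*
$$\eta^*=\begin{cases}0&\text{if no frame is visible},\\ 1&\text{if some visible frame is resolved},\\ \tfrac12&\text{otherwise.}\end{cases}$$

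For $W=\emptyset$, a frame is an ancestor of $z$ together with an ancestor of $y$ in $\tilde G$. For bounded $|W|$, the criterion can be checked in polynomial time by listing the frames.

**Example 2.** Let $z=t\to y$ and $W=\emptyset$. Add hidden vertices $a_j\to t$ and $b_j\to y$, and cheap variables $a_j\to s_j\leftarrow b_j$, for $j=1,\dots,\ell$. Under the menu $\{s_1\},\dots,\{s_\ell\}$, the visible frames are the pairs $(a_j,b_j)$, and none is resolved. Each pattern has ceiling $1/2$, and so does the whole menu for every $\ell$. In contrast, the joint pattern $\{s_1,s_2\}$ has ceiling $1$.

## 5 Using All Missing Edges

An analyst who trusts the entire graph can fit Model 1 itself. Without hidden variables, the usefulness of partial samples again has a simple description. Call $v\neq t$ *causal* if it lies on a directed path from $t$ to $y$, and count each vertex among its own descendants.

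**Proposition 1.** *Let $O=V$, let $\beta$ be the total effect, and consider the efficiency bound within Model 1. If some pattern contains a descendant of a causal vertex, partial samples lower the bound for almost all parameters. Otherwise they lower it for none.*

The useful variables are thus exactly those, other than $t$, that are forbidden in covariate adjustment [8]. The size of the gain, however, is no longer restricted to three values.

**Proposition 2.** *Let $G$ have the edges $u_1\to t,\dots,u_\ell\to t$ and $t\to y$, with $O=V$, $\beta=\lambda_{ty}$ and $\mathcal S=\{\{y\}\}$. Within Model 1, the supremum of the removable share of the efficiency bound is $\sqrt\ell/(1+\sqrt\ell)$.*

For $z=t$ and $W=\emptyset$, Theorem 1 gives $1/2$ on these graphs. Its restriction on what the analyst assumes therefore cannot be dropped.

## 6 Application to the Three-Variable Model

The model of [1] is the graph of Example 1 without biomarkers, with $(z,t,y)=(1,2,3)$. It contains every positive definite covariance matrix with $\sigma_{12}\ne0$, so our bounds are its own efficiency bounds. Theorems 1 and 2 give the following ceilings.

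| Menu | $\eta^*$ |
|---|---|
| $X_1$ alone | $0$ |
| $X_2$ alone, or $X_3$ alone | $1/2$ |
| any two variables, measured jointly or on separate units | $1$ |

For the pattern $X_{12}$, Equation (6) below gives $\eta=\rho^2$, where $\rho$ is the correlation of $X_2-\lambda_{12}X_1$ and $X_3-\beta X_2$. With an efficient estimator, these samples pay off exactly when $\rho^2>r$. Neither the sign of the effect nor the strength of the instrument matters, so the sign condition in [1] is a property of the pooled ratio estimator. Note that $v_0$ is smaller than the variance in [1, Cor. 1] by $2\beta^2$, because the derivation there uses second moments in place of two variances.

At the covariance matrix reported for the intensive care data in [1], we find $\rho^2\approx5\cdot10^{-4}$. Samples of $X_{12}$ can then remove at most about $0.05\%$ of the asymptotic variance. The reported empirical reduction of $68\%$ is therefore not a first-order effect of the Gaussian model at that covariance.

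## 7 Conclusion

For the estimand (1), the graph alone decides whether a cheap set of variables can remove nothing, up to half, or nearly all of the asymptotic variance. The same holds for menus that always record the covariates. If there are several patterns and some omit covariates, adding $W$ to each of them gives an upper bound through Theorem 2, but we have not determined the exact ceiling. Several instruments and value-dependent sampling as in [7] are also not covered.

## Appendix A: Proofs and Derivations

### Proof of Lemma 1

The scores of the Gaussian model form the space $\mathcal Q_O$, with covariance as inner product. A score $f$ induces the score $E[f\mid X_S]=P_Sf$ in a partial sample, where $P_S$ is the orthogonal projection onto $\mathcal Q_S$. The influence function of a conditional covariance is the centered product of the two residuals. By the delta method, that of (1) is $\varphi=\pm\sqrt{v_0}\,\xi\zeta\in\mathcal Q_O$.

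The efficiency bound is therefore $\langle\varphi,J^{-1}\varphi\rangle$ with $J=nI+\sum_S m_SP_S$. The operator $J$ equals $nI$ on $\mathcal Q_{\mathcal S}^\perp$ and leaves $\mathcal Q_{\mathcal S}$ invariant. On the latter space, $\sum_SP_S$ is positive definite, and it is the identity if there is one pattern. The projection of $\varphi$ onto $\mathcal Q_{\mathcal S}$ has squared norm $v_0\eta$, and all claims follow. ∎

### Preliminaries for Theorems 1 and 2

We regard $X_i$ and $\tilde X_i$ as linear forms in $\varepsilon\in\mathbb R^V$. By Condition 1, they agree for $i\in W\cup\{z\}$.

**Minors.** We use the following form of the Lindström–Gessel–Viennot lemma [13]. For $|Q|=|T|$, the determinant of the coefficients of $\varepsilon_Q$ in $X_T$ is a nonzero polynomial in $\Lambda$ if and only if $Q$ is linked to $T$ in $G$. The same holds for $\tilde X$ and $\tilde G$. Call $\Lambda$ *generic* if none of these nonzero polynomials vanishes at $\Lambda$. Generic matrices are dense.

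For $|R|=|W|+1$ and a linear form $f$, let $d_R(f)$ be the determinant of the coefficients of $\varepsilon_R$ in $(X_W,f)$. The Schur complement and Cauchy–Binet formulas give
$$\operatorname{Cov}(f,g\mid X_W)=\sum_{|R|=|W|+1}w_R\,d_R(f)\,d_R(g),\qquad w_R=\frac{\prod_{j\in R}\omega_j}{\det\operatorname{Var}(X_W)}.\tag{4}$$

**Two blocks.** Let $A$ be the set of ancestors of $W\cup\{z,y\}$ in $\tilde G$, including these vertices. By Condition 2, $W$ separates $z$ from $y$ in the moral graph of $\tilde G$ restricted to $A$ [17, Sec. 3.2]. Let $A_1$ be the component of $z$ after deleting $W$, and let $W_1$ be the set of vertices of $W$ with a parent in $A_1$. Put
$$W_2=W\setminus W_1,\qquad N_1=A_1\cup W_1,\qquad N_2=A\setminus N_1.$$
Then $z\in N_1$ and $y\in N_2$.

**Lemma 2.**

*(a) A directed path of $\tilde G$ that ends in $N_j$ and meets $W$ at most in its last vertex lies in $N_j$.*

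*(b) Let $T$ be $W$, $W\cup\{z\}$ or $W\cup\{y\}$. A set of size $|T|$ linked to $T$ in $\tilde G$ has $|T\cap N_j|$ elements in $N_j$.*

*(c) Let $R$ and $R'$ have size $|W|+1$ and be linked in $\tilde G$ to $W\cup\{z\}$ and $W\cup\{y\}$, respectively. Then $(R\cap N_1)\cup(R'\cap N_2)$ is the vertex set of a frame.*

*Proof.* (a) The path lies in $A$, and its vertices outside $W$ lie in one component of the moral graph minus $W$. This settles paths that end outside $W$. The parents of a vertex $w\in W$ are pairwise adjacent in the moral graph. Hence those outside $W$ all lie in $A_1$ if $w\in W_1$, and none does if $w\in W_2$.

(b) Every vertex of $W$ ends one of the disjoint paths, so (a) applies to each path.

(c) Combine the paths of the first linkage that lie in $N_1$ with those of the second that lie in $N_2$. ∎

**Boundary points.** Let $Q$ be the vertex set of a frame. A *$Q$-point* is a pair $(\Lambda,\omega)$ with $\Lambda$ generic, $\omega_j>0$ on $Q$, and $\omega_j=0$ elsewhere.

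**Lemma 3.** *At a $Q$-point, $\xi$ and $\zeta$ form an orthonormal basis of the orthogonal complement of $X_W$ in $\operatorname{span}(\varepsilon_Q)$. The value of $\eta$ in (2) at such a point is at most $\eta^*$.*

*Proof.* By genericity, $(X_W,X_z,\tilde X_y)$ is a basis of $\operatorname{span}(\varepsilon_Q)$. Hence the joint law of $(X,\xi,\zeta)$ is well defined and continuous at this point, which is a limit of points of $\Theta$. So $\xi$ and $\zeta$ remain uncorrelated. For every fixed quadratic form $f$ with positive variance, $\operatorname{Corr}(\xi\zeta,f)^2$ is a limit of values that are at most $\eta^*$. ∎

### Proof of Theorem 1

**Ranks.** By Cauchy–Binet, a minor of $\operatorname{Cov}(\tilde X_{W\cup D},X_{W\cup S})$ is a sum over sets $Q$ of $\prod_{j\in Q}\omega_j$ times two coefficient determinants. Different sets give different monomials in $\omega$. The minor is thus a nonzero polynomial exactly when some $Q$ of its size is linked to its rows in $\tilde G$ and to its columns in $G$. Taking the Schur complement of the block of $W$ shows that
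$$k(D)\text{ is the maximal, and almost everywhere attained, rank of }\operatorname{Cov}(\tilde X_D,X_S\mid X_W).\tag{5}$$

To compute $k(D)$, take a reversed copy of $\tilde G$ and a copy of $G$. Add an edge from each vertex of the first copy to its twin, and give all vertices capacity one. The maximal flow from $W\cup D$ in the first copy to $W\cup S$ in the second is $|W|+k(D)$. The twin edges of $W$ already carry $|W|$ units, so at most two augmentations are needed.

**Upper bounds.** Put $\xi_S=E[\xi\mid X_S]$ and $\zeta_S=E[\zeta\mid X_S]$. Then $E[\xi\zeta\mid X_S]$ equals $\xi_S\zeta_S$ up to a constant, so
$$\eta=\operatorname{Var}(\xi_S)\operatorname{Var}(\zeta_S)+\operatorname{Cov}(\xi_S,\zeta_S)^2.\tag{6}$$
By (5), this vanishes identically if $k(z)k(y)=0$, and it is positive almost everywhere otherwise.

If $k(z,y)=1$, then $\xi_S=aL$ and $\zeta_S=bL$ for a linear form $L$ in $X_S$ of variance one. Here $a=\operatorname{Cov}(\xi,L)$ and $b=\operatorname{Cov}(\zeta,L)$. Bessel's inequality gives $a^2+b^2\le1$, hence $\eta=2a^2b^2\le1/2$.

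**The value 1.** Let $k(z,y)=2$. By (5), there are $i,j\in S\setminus W$ for which the minor with rows $W\cup\{z,y\}$ and columns $W\cup\{i,j\}$ is nonzero. Hence the vertex set $Q$ of some frame is linked to $W\cup\{i,j\}$ in $G$.

Let $\Lambda_0$ be one on the edges of this linkage in $G$ and zero elsewhere, and let $\omega$ be the indicator of $Q$. At $(\Lambda_0,\omega)$, the vector $(X_W,X_i,X_j)$ is a permutation of $\varepsilon_Q$. Now let generic matrices tend to $\Lambda_0$. Both $\operatorname{span}(X_i,X_j)$ and the orthogonal complement of $X_W$ in $\operatorname{span}(\varepsilon_Q)$ converge to the same plane. By Lemma 3, $\operatorname{Var}(\xi_S)$ and $\operatorname{Var}(\zeta_S)$ tend to one, and (6) gives $\eta^*=1$.

**The value 1/2.** Let $k(z)=k(y)=k(z,y)=1$. For $D=\{z,y\}$, the two rows of the matrix in (5) are nonzero and proportional over the field of rational functions in $\theta$. So some $s\in S\setminus W$ has both entries nonzero. By (4), there are sets $R,R'$ as in Lemma 2(c), each of which is also linked to $W\cup\{s\}$ in $G$.

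Call these two linkages in $G$ respectively $\mathcal P$ and $\mathcal P'$. Let $P$ and $P'$ be their paths to $s$, with starting points $o$ and $o'$. Both avoid $W$. By Condition 1, the remaining paths lie in $\tilde G$. Lemma 2(a,b) therefore shows that $o\in N_1$ and $o'\in N_2$.

Keep the paths of $\mathcal P$ that end in $W_1$ and the paths of $\mathcal P'$ that end in $W_2$. The two groups lie in $N_1$ and $N_2$, so all kept paths are disjoint. Their set $B$ of starting points satisfies
$$Q:=B\cup\{o,o'\}=(R\cap N_1)\cup(R'\cap N_2),$$
which is the vertex set of a frame.

The path $P$ avoids the first group by construction. If it met the second, we could concatenate a directed path from $o$ to $W_2$ that meets $W$ only at its end. By Condition 1 and Lemma 2(a), that path would lie in $N_2$, contradicting $o\in N_1$. In the same way, $P'$ avoids both groups.

Let $\Lambda_0$ be one on the edges of the kept paths, of $P$ and of $P'$, and zero elsewhere. With errors only on $Q$, the vector $X_W$ is then a permutation of $\varepsilon_B$. Moreover, $X_s=g+g'$, where $g$ and $g'$ are positive multiples of $\varepsilon_o$ and $\varepsilon_{o'}$. Choose $\omega$ on $Q$ so that $g$ and $g'$ have variance one, and let generic matrices tend to $\Lambda_0$. By Lemma 3, $\operatorname{span}(\xi,\zeta)$ tends to $\operatorname{span}(g,g')$.

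Since $o\in A_1$, its parents in $\tilde G$ lie in $A_1\cup W$, so $\varepsilon_o$ is a linear function of $\tilde X_{A_1\cup W}$. By the Markov property, $\tilde X_{A_1}$ and $\tilde X_y$ are independent given $X_W$. Thus $\operatorname{Cov}(\zeta,\varepsilon_o)=0$ on $\Theta$, and by continuity at $Q$-points. Consequently $\zeta\to g'$ and $\xi\to g$, up to signs. Lemma 3 yields
$$\eta^*\ge\operatorname{Corr}\big(gg',(g+g')^2\big)^2=\tfrac12.\qquad∎$$

### Proof of Corollary 1

With $N=n+m$, Equation (3) shows that the ratio for a given allocation is
$$\Big(\frac{1-\eta}{n}+\frac\eta N\Big)\big((1-r)n+rN\big).$$
If $\eta\le r$, its infimum over $N/n\ge1$ is $1$. Otherwise it is $\big(\sqrt{(1-\eta)(1-r)}+\sqrt{\eta r}\big)^2$, the classical double sampling value [2]. This function of $\eta$ is continuous and nonincreasing, so we may insert $\eta^*$. ∎

### Proof of Theorem 2

Let $\Lambda$ be generic, and let $Y$ be the residual of $X_M$ after regression on $X_W$.

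**Coordinates of a frame.** For a frame with vertex set $Q$, the forms $(X_W,X_z,\tilde X_y)$ restrict to a basis of the linear forms on $\mathbb R^Q$. So there are unique $p,q\in\mathbb R^M$, not depending on $\omega$, with
$$X_i=p_iX_z+q_i\tilde X_y+(\text{a linear form in }X_W)\quad\text{on }\mathbb R^Q.\tag{7}$$
On $\mathbb R^{B\cup\{o\}}$, the forms $(X_W,X_z)$ are a basis. The form $\tilde X_y$ lies in the span of $X_W$ there, because Lemma 2(b) prevents $B\cup\{o\}$ from being linked to $W\cup\{y\}$ in $\tilde G$. As $W\subseteq S$, it follows that $B\cup\{o\}$ is linked to $S$ in $G$ exactly when $p_S\neq0$. The same argument applies to $o'$ and $q$. Hence:

- the frame is visible if and only if $p_S\ne0$ and $q_S\ne0$ for some $S\in\mathcal S$;
- it is resolved if and only if $p$ and $q$ are linearly independent.

**Lower bounds.** At a $Q$-point, (7) gives $Y=\gamma p\,\xi+\gamma'q\,\zeta$, where $\gamma$ and $\gamma'$ are the standard deviations of $X_z$ and $\tilde X_y$ given $X_W$. Multiply $\omega$ on $N_1$ by $c>0$. By Cauchy–Binet and Lemma 2(b), this multiplies $\det\operatorname{Var}(X_W)$ by $c^{|W_1|}$. By (4) and the same lemma, it multiplies $\gamma^2$ by $c$ and leaves $\gamma'$ unchanged. So $\delta=\gamma'/\gamma$ can take any positive value.

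If the frame is visible through $S$, choose $u$ supported on $S$ with $u^\top p\ne0$ and $u^\top q\ne0$. Then $u^\top Y$ is a linear form in $X_S$ proportional to $\xi+\delta\alpha\zeta$, where $\alpha=u^\top q/u^\top p$. For $\delta=1/|\alpha|$, its square has squared correlation $1/2$ with $\xi\zeta$. Lemma 3 gives $\eta^*\ge1/2$.

If the frame is also resolved, some $(p_i,q_i)$ is not a multiple of $(1,\alpha)$. We may assume $p_i\ne0$, since otherwise we exchange the roles of $\xi$ and $\zeta$. Put $\alpha'=q_i/p_i\ne\alpha$. Since $Y_i$ is a linear form in the variables of one pattern, $\mathcal Q_{\mathcal S}$ contains the centered version of
$$\frac{(\xi+\delta\alpha\zeta)^2-(\xi+\delta\alpha'\zeta)^2}{\delta(\alpha-\alpha')}=2\xi\zeta+\delta(\alpha+\alpha')\zeta^2.$$
Letting $\delta\to0$ gives $\eta^*=1$.

**Upper bounds.** Now let all $\omega_j$ be positive. By (4), $(Y,\xi,\zeta)$ has the same law as
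$$\sum_{|R|=|W|+1}(x_R,a_R,b_R)\,g_R,\qquad \sum_Ra_R^2=\sum_Rb_R^2=1,$$
with independent standard normal $g_R$. Here $x_R\in\mathbb R^M$, $a_R$ and $b_R$ are positive multiples of $(d_R(X_i))_{i\in M}$, $d_R(X_z)$ and $d_R(\tilde X_y)$. The families $\mathcal R=\{R:a_R\ne0\}$ and $\mathcal R'=\{R:b_R\ne0\}$ are disjoint by Lemma 2(b).

Take $R\in\mathcal R$ and $R'\in\mathcal R'$, and consider their frame from Lemma 2(c). We claim that $x_R$ and $x_{R'}$ equal its vectors $p$ and $q$ up to nonzero factors. By cofactor expansion, $d_R(f)=f(e)$ for a vector $e$ supported on $R$. Its coordinate $e_j$ can be nonzero only if $R\setminus\{j\}$ is linked to $W$, which forces $j\in N_1$ by Lemma 2(b). Thus $e\in\mathbb R^Q$. Since $X_W(e)=0$, $\tilde X_y(e)=0$ and $X_z(e)\ne0$, evaluating (7) at $e$ proves the claim for $x_R$. The argument for $x_{R'}$ is symmetric.

Every $f\in\mathcal Q_{\mathcal S}$ is a sum of a form $Y^\top CY$, a constant, and multiples of $X_wY_i$ and $X_wX_{w'}$ with $w,w'\in W$. The symmetric matrix $C$ has $C_{ij}=0$ unless $i$ and $j$ share a pattern. As $X_W$ is centered and independent of $(Y,\xi,\zeta)$, the additional terms are uncorrelated with $\xi\zeta$ and with $Y^\top CY$. It therefore suffices to consider $f=Y^\top CY$. With $H_{RR'}=x_R^\top Cx_{R'}$, we have
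$$\operatorname{Cov}(\xi\zeta,f)=2\sum_{R\in\mathcal R,\,R'\in\mathcal R'}a_Rb_{R'}H_{RR'},\qquad \operatorname{Var}f=2\sum_{\text{all }R,R'}H_{RR'}^2.$$

If $H_{RR'}\neq0$ for $R\in\mathcal R$ and $R'\in\mathcal R'$, then $x_R$ and $x_{R'}$ are both nonzero on one pattern. By the claim, their frame is visible. Without visible frames, we obtain $\eta=0$.

Suppose next that no visible frame is resolved. Then such $x_R$ and $x_{R'}$ must be parallel. Group the nonzero vectors $x_R$, $R\in\mathcal R\cup\mathcal R'$, by the line they span. For the $j$-th line, let $u_j$ be a unit vector on it and let $h_j=u_j^\top Cu_j$. Let $s_j$ and $s_j'$ be the sums of $\|x_R\|^2$ over its members from $\mathcal R$ and $\mathcal R'$, respectively. The Cauchy–Schwarz inequality gives
$$\operatorname{Cov}(\xi\zeta,f)^2\le4\sum_{R\in\mathcal R,\,R'\in\mathcal R'}H_{RR'}^2=4\sum_jh_j^2s_js_j'\le\sum_jh_j^2(s_j+s_j')^2\le\tfrac12\operatorname{Var}f.$$
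The last step holds because $h_j^2(s_j+s_j')^2$ is the sum of $H_{RR'}^2$ over the ordered pairs within group $j$.

For each fixed quadratic form in $X$, both upper bounds extend by continuity from generic $\Lambda$ to all of $\Theta$. ∎

### Proof of Proposition 1

Let $\tau_{ij}$ be the total effect of $i$ on $j$, with $\tau_{ii}=1$. Maximum likelihood in Model 1 regresses each vertex on its parents, and $\partial\beta/\partial\lambda_{iv}=\tau_{ti}\tau_{vy}$. The efficient influence function is therefore (cf. [18])
$$\varphi=\sum_{v\text{ causal}}\tau_{vy}\,L_v\,\varepsilon_v,\qquad L_v=\tau_{t,\mathrm{pa}(v)}\operatorname{Var}(X_{\mathrm{pa}(v)})^{-1}X_{\mathrm{pa}(v)}.$$
Let $\Pi$ project onto the scores of Model 1. On these scores, the information operator is $nI+\sum_Sm_S\Pi P_S\Pi$. Partial samples thus lower the bound exactly when $P_S\varphi\ne0$ for some pattern. If $S$ contains no descendant of a causal vertex, each $\varepsilon_v$ in the sum is independent of $(X_S,L_v)$, and $P_S\varphi=0$.

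Otherwise, there are a directed path $P$ from $t$ to $y$, a vertex $u\ne t$ on it, and a directed path from $u$ to some $s\in S$ that meets $P$ only in $u$. Give the edges of these paths coefficient one and all other edges coefficient zero, and let $\omega\equiv1$. Consider
$$\operatorname{Cov}(\varphi,X_s^2)=2\sum_{v\text{ causal}}\tau_{vy}\operatorname{Cov}(L_v,X_s)\operatorname{Cov}(\varepsilon_v,X_s).$$
Only the vertices of $P$ after $t$ and up to $u$ contribute. For these, $\tau_{vy}=\operatorname{Cov}(\varepsilon_v,X_s)=1$. The difference $X_s-X_v$ involves only errors of proper descendants of $v$, so $\operatorname{Cov}(L_v,X_s)=\operatorname{Cov}(L_v,X_v)=\tau_{tv}=1$. The covariance is therefore positive at this parameter. Being rational in $\theta$, it is nonzero almost everywhere. ∎

### Proof of Proposition 2

The scores are spanned by the centered squared errors and the products $\varepsilon_{u_i}\varepsilon_t$ and $X_t\varepsilon_y$. The efficient influence function is proportional to $X_t\varepsilon_y$. Unlimited partial samples remove its projection onto $\Pi(X_y^2-EX_y^2)$.

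After standardizing all variables and errors, write
$$X_t=c_0\varepsilon_t+\sum_{i=1}^\ell c_i\varepsilon_{u_i},\qquad X_y=aX_t+b\varepsilon_y.$$
The projection $\Pi$ deletes exactly the products $\varepsilon_{u_i}\varepsilon_{u_j}$, $i\ne j$, from $X_y^2-1$. The removable share is thus
$$\frac{4a^2b^2}{2\kappa a^4+4a^2b^2+2b^4},\qquad \kappa=1-\sum_{1\le i\ne j\le\ell}c_i^2c_j^2.$$
Its maximum over $a/b$ is $1/(1+\sqrt\kappa)$. The infimum of $\kappa$ is $1/\ell$, approached with $c_1=\dots=c_\ell$ and $c_0\to0$. ∎
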